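# Graph Label Selection in Near-Linear Work and Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph label selection asks for $k$ vertices such that no large unlabeled set is weakly attached to the rest of the graph. The best published approximation under this budget is $\tilde O(\log^{1.5} n)$, and it relies on a dynamic program that is quadratic in $k$.

For undirected graphs with polynomially bounded integer weights, we give a randomized $4.24$-approximation that uses at most $k$ labels, near-linear work and polylogarithmic depth. One run serves all budgets. For fixed $\varepsilon>0$, the same algorithm comes within a factor $1+\varepsilon$ of the optimum using $(2/\varepsilon+1)k$ labels.

We also show that every factor below $9/5$ is NP-hard, even on unweighted graphs.

## 1 Introduction

When labels are expensive, a learner has to decide which data points deserve one. Guillory & Bilmes (2009) model this decision on a similarity graph $G=(V,E,w)$. With positive vertex importances $f$, their score for a labeled set $L$ and its optimum are

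$$\Psi(L):=\min_{\emptyset\ne C\subseteq V\setminus L}\frac{w(C,V\setminus C)}{f(C)},\qquad \mathrm{OPT}_k:=\max_{|L|\le k}\Psi(L).$$

The standard Graph Label Selection Problem (GLS) is the case $f\equiv1$.

Cesa-Bianchi et al. (2010) treated unweighted trees. On general graphs, Cohen-Addad et al. (2025) compete with $\mathrm{OPT}_k$ using $O(k\log n)$ labels, chosen one after another. John, Meierhans & Probst Gutenberg (2026) keep the budget $k$ and lose a factor $\tilde O(\log^{1.5}n)$. They replace $G$ by a tree cut sparsifier and run a dynamic program of cost $O(nk^2)$ per threshold on it. They leave open how to scale to massive graphs, and name the dynamic program as a bottleneck.

We show that the logarithmic loss, the dependence on $k$ and the sequential choice of labels can all be avoided at once.

**Theorem 1.1.** *Fix $\beta>2+\sqrt5\approx4.236$. Let $G$ be an undirected graph with $n$ vertices, $m$ edges, and integer weights and importances in $[1,\mathrm{poly}(n)]$. Given a budget $k$, a randomized algorithm with $\tilde O(m+n)$ work and $\mathrm{polylog}(n)$ depth returns, with high probability, a set $L'$ with*

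- *$|L'|\le k$ and*
- *$\beta\cdot\Psi(L')\ge \mathrm{OPT}_k$.*

In particular, the sequential running time is near-linear for every $k$. The theorem is the case $\rho=1$ of a trade-off between quality and budget.

**Theorem 1.2.** *Fix $\beta>1$ and $\rho\ge1$ with $\rho>4\beta/(\beta^2-1)$. On the same inputs and within the same work and depth bounds, one can compute a list of $O(\log n)$ sets. With high probability, for every $k$ the list contains a set $L'$ with $|L'|\le\rho k$ and $\beta\cdot\Psi(L')\ge\mathrm{OPT}_k$. This set can be identified from the sizes of the listed sets.*

For $\beta=1+\varepsilon$ one may take $\rho=2/\varepsilon+1$. Without extra labels, the factor cannot approach $1$.

**Theorem 1.3.** *For every fixed $\beta<9/5$, it is NP-hard to approximate $\mathrm{OPT}_k$ within a factor $\beta$, even on simple unweighted graphs with $f\equiv1$.*

In addition, the dynamic program of John et al. can be evaluated exactly in near-linear time (see Appendix A).

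**Overview.** Section 3 passes to a flow problem in which labels are sinks. In Section 4, a tree cut sparsifier serves as a preconditioner for computing cuts in the graph itself. Its quality then affects the running time but not the approximation factor.

Section 5 ranks vertices by how much flow they can absorb. It also sets aside disjoint clusters that every solution must label. For each remaining vertex, multiplying the edge capacities by $K$ multiplies the amount it can absorb by at least about $(K+1)/2$.

Section 6 starts with all remaining vertices labeled and deletes labels from low rank to high rank. A round drops a random sample, computes one cut, and restores the dropped labels that lie on its source side. The central step is an inequality about overlapping cuts. It shows that, while there are too many labels, a round deletes a constant fraction of their total rank in expectation, at almost no cost in congestion.

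**Related Work.**

- <u>Source location:</u> The flow problem is the simultaneous source location problem of Andreev et al. (2009). They match the optimal number of sources with polylogarithmic congestion. Deleting sources one at a time in sorted order is classical when demands are served separately (Arata et al., 2002). Blelloch & Tangwongsan (2010) give parallel algorithms for metric facility location.
- <u>Tree cut sparsifiers:</u> Their use as preconditioners is due to Sherman (2013). We use the parallel construction of Agarwal et al. (2024).
- <u>Fair and isolating cuts:</u> Fair cuts were introduced by Li et al. (2023), who compute them in near-linear time. They and Agarwal et al. also study parallel versions. We prove the weighted parallel statement that we need, using repeated regularization in the manner of Ekeland (1974) and Borwein & Preiss (1987). Isolating cuts are due to Li & Panigrahi (2020) and Abboud et al. (2021), and were combined with fair cuts by Li et al. The sampling in Section 5 adapts the cut threshold algorithm of Li & Panigrahi (2021).
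- <u>Hardness:</u> Cohen-Addad et al. proved constant-factor hardness. Vertex cover in cubic graphs directly gives the factor $3/2$. Our reduction strengthens this by subdividing and reweighting edges.

## 2 Preliminaries

**Misc.** We use the PRAM model with unit-cost arithmetic. The notation $\tilde O(x)$ hides factors polylogarithmic in $x$. High probability means $1-n^{-c}$ for any desired constant $c$. For a function $x$ on vertices, $x(S):=\sum_{v\in S}x(v)$. We set $\Psi(V):=\infty$.

**Cuts.** We write $w_H(A,B)$ for the weight between disjoint sets in a graph $H$, and $\delta_H(S)$ for the weight leaving $S$. The subscript is omitted for $G$.

**Trees.** A $Q$ *tree cut sparsifier* of $H$ is a weighted tree $\mathcal T$ whose leaves are the vertices of $H$, with the following property. For every set $S$ of leaves, the lightest edge set of $\mathcal T$ separating $S$ from the other leaves has weight in $[\delta_H(S),Q\delta_H(S)]$.

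**Tools.** The algorithm uses three known results.

**Theorem 2.1** (Agarwal et al., 2024). *For a connected graph with positive weights of polynomial aspect ratio, a $\mathrm{polylog}(n)$ tree cut sparsifier with $\tilde O(n)$ nodes can be computed with high probability in near-linear work and polylogarithmic depth.*

They describe this tree as a congestion approximator. The form above follows by max-flow min-cut.

**Theorem 2.2** (Lovász, 1976; Cherkassky, 1977). *Every undirected capacitated graph with a set of terminals has a fractional packing of paths between distinct terminals with the following property. For each terminal $t$, the total value of the paths ending at $t$ equals the minimum cut between $t$ and all other terminals.*

**Theorem 2.3** (multiplicative weights; see Arora et al., 2012). *Let $F:\mathbb R^d\to\mathbb R$ be convex and $\Lambda$-Lipschitz in the $\ell_1$ norm. Then $F$ can be minimized over $\|z\|_1\le R$, up to additive error $\zeta\Lambda R$, in $O(\zeta^{-2}\log 2d)$ iterations. Each iteration uses one subgradient, $O(d)$ further work and $O(\log 2d)$ further depth.*

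## 3 Reducing to Sink Selection

For a threshold $\tau>0$, give each vertex the supply $\mu(v):=\tau f(v)$.

**Definition 3.1** (Feasibility). A set $L$ is *$\kappa$-feasible* if $\mu(C)\le\kappa\,\delta(C)$ for all $C\subseteq V\setminus L$. Equivalently, $\Psi(L)\ge\tau/\kappa$.

Let $L^*$ be a smallest $1$-feasible set. Sections 4 to 6 prove the following statement.

**Proposition 3.2.** *Fix $K>1$ and $0<\varepsilon<\min\{1/4,K-1\}$, and let $\tau\in[1/\mathrm{poly}(n),\mathrm{poly}(n)]$. In $\tilde O(m+n)$ work and polylogarithmic depth, one can compute with high probability a $(1+\varepsilon)K$-feasible set of size at most $\max\{1,\rho_\varepsilon\}\cdot|L^*|$, where*

$$\rho_\varepsilon:=\frac{2(1+\varepsilon)^2}{K+1}\cdot\frac{(2+\varepsilon)K}{(1-2\varepsilon)(K-1-\varepsilon)}.$$

*Proof of Theorems 1.1 and 1.2.* As $\varepsilon\to0$, we have $\rho_\varepsilon\to4K/(K^2-1)$. Choose $K$ slightly below $\beta$, and then $\varepsilon$ small, so that $\rho_\varepsilon\le\rho$ and $(1+\varepsilon)^2K\le\beta$.

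For $k<n$, the value $\mathrm{OPT}_k$ is zero or lies in $[1/f(V),w(E)]$. Apply Proposition 3.2 in parallel to all thresholds $\tau=(1+\varepsilon)^i/f(V)$ in this range, obtaining sets $L_\tau$. Given $k$, return $L_\tau$ for the largest $\tau$ with $|L_\tau|\le\rho k$.

If $\mathrm{OPT}_k>0$, some threshold lies in $(\mathrm{OPT}_k/(1+\varepsilon),\mathrm{OPT}_k]$. For that threshold $|L^*|\le k$, so it qualifies. The returned set therefore has score at least $\mathrm{OPT}_k/((1+\varepsilon)^2K)$. If no threshold qualifies, return $\emptyset$. If $k\ge n$, return $V$.

Finally, for $\beta>1$ we have $4\beta/(\beta^2-1)<1$ exactly when $\beta>2+\sqrt5$. ∎

The analysis compares our solution with the amounts of flow that $L^*$ absorbs.

**Lemma 3.3.** *There is a vector $a\ge0$ supported on $L^*$ such that $|\mu(S)-a(S)|\le\delta(S)$ for all $S\subseteq V$.*

*Proof.* Add a source with an arc of capacity $\mu(v)$ to each $v$, and a sink with an infinite arc from each vertex of $L^*$. Every finite cut has value $\mu(V\setminus C)+\delta(C)\ge\mu(V)$ for some $C\subseteq V\setminus L^*$. So a maximum flow saturates all source arcs. Let $a(v)$ be its flow from $v$ to the sink. The net flow leaving $S$ on edges of $G$ is $\mu(S)-a(S)$. ∎

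## 4 Computing Fair Cuts from Tree Cut Sparsifiers

An approximate minimum cut can be very inaccurate on a small part of the graph, whereas $\Psi$ is sensitive to every part. We therefore use the following cut form of the fairness notion of Li et al. (2023).

**Definition 4.1** (Fair Cut). Let $A,B$ be disjoint vertex sets of a graph $H$, and call all other vertices *free*. An *$(A,B)$-cut* is a bipartition of $V_H$ with $A$ on one side and $B$ on the other. It is *$\alpha$-fair* if, for each side $X$ and each set $C\subseteq X$ of free vertices,

$$w_H(C,V_H\setminus X)\le\alpha\, w_H(C,X\setminus C).\tag{1}$$

**Lemma 4.2.** *Let $H$ have $O(n)$ vertices, $O(m+n)$ edges and weights in $[1/\mathrm{poly}(n),\mathrm{poly}(n)]$. Suppose every free vertex has an edge to $A\cup B$. For $\alpha=1+1/\mathrm{polylog}(n)$, an $\alpha$-fair $(A,B)$-cut can be computed with high probability in $\tilde O(m+n)$ work and polylogarithmic depth.*

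*Proof.* Assume there is a free vertex, and scale the weights to be at least $1$. Put $\eta:=(\alpha-1)/(\alpha+1)$ and

$$\|x\|:=\sum_{uv\in E_H}w_H(uv)\,|x_u-x_v|.$$

*Coordinates.* Contract $A\cup B$ to one vertex. The resulting graph is connected. Compute a $Q$ tree cut sparsifier $\mathcal T$ of it by Theorem 2.1, and root $\mathcal T$ at the contracted vertex. (If the graph is small, first pad $H$ with free vertices pendant to $A\cup B$, so that the failure probability is small in $n$.)

For a tree edge $e$, let $C_e$ be the set of leaves below it. Define

$$Mz:=\sum_e z_e\mathbf 1_{C_e}/w_{\mathcal T}(e).$$

Since $\delta_H(C_e)\le w_{\mathcal T}(e)$, we have $\|Mz\|\le\|z\|_1$.

Conversely, every $u$ that vanishes on $A\cup B$ equals $Mz$ for some $z$ with $\|z\|_1\le Q\|u\|$. For $u=\mathbf 1_S$, take a minimum tree cut separating $S$ from the other leaves. Set $z_e=\pm w_{\mathcal T}(e)$ on its edges, according to whether descending $e$ enters or leaves the side of $S$. For general $u$, integrate over the level sets $\{u>\theta\}$ and $\{u<-\theta\}$ for $\theta>0$. Their cut values integrate to $\|u\|$.

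*Regularization.* Let $\mathcal X$ be the set of real vectors equal to $1$ on $A$ and $0$ on $B$. Let $\Delta_i:=2^{-i}w_H(E_H)$. Choose $N=O(\log n)$ with $\Delta_N\le\eta/(2|V_H|+2)$, and put $\sigma:=\eta/(2N)$. Starting from $x_0=\mathbf 1_A$, we compute points $x_i\in\mathcal X$ and set

$$h_0(x):=\|x\|,\qquad h_{i+1}(x):=h_i(x)+\sigma\|x-x_i\|.$$

We maintain $h_i(x_i)\le\min_{\mathcal X}h_i+\Delta_i$, which holds for $i=0$.

A minimizer $x^*$ of $h_{i+1}$ satisfies $h_i(x^*)+\sigma\|x^*-x_i\|\le h_i(x_i)$. Hence $\|x^*-x_i\|\le\Delta_i/\sigma$, and so $x^*=x_i+Mz$ with $\|z\|_1\le Q\Delta_i/\sigma$. The function $z\mapsto h_{i+1}(x_i+Mz)$ is convex and $2$-Lipschitz. Theorem 2.3 with $\zeta=\sigma/(4Q)$ gives $x_{i+1}$ with error at most $\Delta_i/2$.

A subgradient requires $O(N)$ passes over the edges, root-to-leaf sums for $M$, and subtree sums for $M^\top$. These sums take near-linear work and polylogarithmic depth using an Euler tour. There are polylogarithmically many iterations in total.

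*Rounding.* By the triangle inequality, $x:=x_N$ satisfies

$$\|x\|\le\|x'\|+\tfrac\eta2\|x'-x\|+\Delta_N\qquad\text{for all }x'\in\mathcal X.\tag{2}$$

By sorting, find an open subinterval of $[0,1]$ of length $t\ge1/(|V_H|+1)$ that contains no value of $x$. Let $P$ be the set of vertices above it. Then $P$ defines an $(A,B)$-cut, and $\|x-t\mathbf 1_P\|=\|x\|-t\delta_H(P)$.

Let $P'$ arise by moving a nonempty free set $C$ from one side $X$ to the other. Substituting $x'=x-t\mathbf 1_P+t\mathbf 1_{P'}$ in (2) gives

$$\delta_H(P)-\delta_H(P')\le\tfrac\eta2\delta_H(C)+\Delta_N/t\le\eta\,\delta_H(C),$$

where we used $\delta_H(C)\ge1$. The left side equals $w_H(C,V_H\setminus X)-w_H(C,X\setminus C)$, and $\delta_H(C)$ is the sum of these two weights. Rearranging gives (1). ∎

**Lemma 4.3.** *If $X$ is a side of an $\alpha$-fair cut and all vertices of $S\setminus X$ are free, then $\delta_H(S\cap X)\le\alpha\,\delta_H(S)$.*

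*Proof.* By (1) for the other side, $w_H(S\setminus X,X)\le\alpha\,w_H(S\setminus X,V_H\setminus S)$. Add $w_H(S\cap X,V_H\setminus S)$ to both sides. ∎

From now on, $\alpha:=1+\varepsilon^4/(C_0\log^4n)$ for a sufficiently large constant $C_0$. We analyze the algorithm as if every call to Lemma 4.2 succeeds. Formally, replace each failed call by an exact minimum cut. With high probability this changes nothing.

## 5 Ranking the Vertices

We maintain a growing set $Z$, which is a disjoint union of *clusters*. Define

$$\mathrm{val}(S):=\mu(S)+K\delta(S),\qquad c(v):=\min_{v\in S\subseteq V\setminus Z}\mathrm{val}(S)\quad\text{for }v\notin Z.$$

The value $c(v)$ can only increase as $Z$ grows.

Let $H_Z$ consist of $G[V\setminus Z]$ with weights multiplied by $K$, together with a vertex $s$ joined to each $v$ with weight $\mu(v)+Kw(v,Z)$. Then $\delta_{H_Z}(S)=\mathrm{val}(S)$ for $S\subseteq V\setminus Z$. Put $b:=\lceil\log_2(n+1)\rceil$ and $\gamma:=\alpha^{b+2}$.

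**Lemma 5.1.** *Given $U\subseteq V\setminus Z$, we can use $b+1$ fair cuts to compute disjoint sets $Y_u\subseteq V\setminus Z$ with $u\in Y_u$, one for each $u\in U$, such that:*

1. *$\mathrm{val}(Y_u)\le\gamma\,\mathrm{val}(S)$ for every $S\subseteq V\setminus Z$ with $S\cap U=\{u\}$.*
2. *Every $C\subseteq Y_u\setminus\{u\}$ satisfies*

$$\mu(C)+Kw(C,V\setminus Y_u)\le\alpha K\,w(C,Y_u\setminus C).\tag{3}$$

*Proof.* Give the elements of $U\cup\{s\}$ distinct $b$-bit names. For each bit, compute a fair cut in $H_Z$ separating the names with a zero from those with a one. Let the *cell* $X_u$ be the intersection of the $b$ sides containing $u$. Cells are disjoint and avoid $s$. For $S$ as in part 1, applying Lemma 4.3 $b$ times gives $\mathrm{val}(S\cap X_u)\le\alpha^b\mathrm{val}(S)$.

Form a graph on the cells and $s$. Keep the edges inside each cell, and redirect every edge leaving a cell to $s$. An edge between two cells becomes two edges. Every subset of a cell still has cut value $\mathrm{val}$. Compute a fair $(U,\{s\})$-cut in this graph, and let $Y_u$ be the part of $X_u$ on the side of $U$. Then (3) is exactly (1).

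Lemma 4.3 gives $\mathrm{val}(S\cap Y_u)\le\alpha\,\mathrm{val}(S\cap X_u)$. Inequality (3) with $C=Y_u\setminus S$ gives $\mathrm{val}(Y_u)\le\alpha\,\mathrm{val}(S\cap Y_u)$. Together these prove part 1. ∎

Let $\theta_j:=\frac12(1+\varepsilon)^j\min_v\mu(v)$. Let $J=O(\varepsilon^{-1}\log n)$ be the first index with $\theta_J\ge\max_v\mathrm{val}(\{v\})$.

> **Algorithm 1: Rank**
>
> Start with $Z=\emptyset$ and all vertices active. In each phase $j=1,\dots,J$, repeat the following for $I=\Theta(\log^2n)$ rounds.
>
> 1. Choose $\ell\in\{1,\dots,b+1\}$ uniformly. Put each active vertex in $U$ independently with probability $2^{-\ell}$.
> 2. Compute the sets $Y_u$ of Lemma 5.1. Accept those with $\mathrm{val}(Y_u)\le\theta_{j+1}$.
> 3. If an accepted set has $\mu(Y_u)>\delta(Y_u)$, add it to $Z$ as a cluster with *center* $u$. Otherwise, give each of its active vertices the *rank* $q(v):=\theta_{j-1}$.
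> 4. Deactivate all vertices of accepted sets.

**Lemma 5.2.** *With high probability, after each phase $j$ every active vertex has $c(v)>\theta_j$.*

*Proof.* Define $\phi_t:=\theta_{j+1}\gamma^{-(b+1)t}$. Our choice of $\alpha$ ensures $\phi_I\ge\theta_j$. Let $n_t$ count the active vertices with $c(v)\le\phi_t$ after $t$ rounds of the phase. Condition on the state at that time. Let $W$ be the set of active vertices with $c(u)\le\phi_{t+1}$.

Fix $u\in W$. For $0\le i\le b+1$, let $s_i$ be the least number of active vertices in a set $S$ with $u\in S\subseteq V\setminus Z$ and $\mathrm{val}(S)\le\gamma^i\phi_{t+1}$. Since $n\ge s_0\ge\dots\ge s_{b+1}\ge1$, some $i\le b$ has $s_{i+1}\ge s_i/2$. Fix a set $S$ attaining this $s_i$.

With probability at least $1/(b+1)$, the sampling rate lies in $[1/(4s_i),1/(2s_i)]$. Given such a rate, $S\cap U=\{u\}$ holds with probability at least $1/(8s_i)$. In that event,

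$$\mathrm{val}(Y_u)\le\gamma^{i+1}\phi_{t+1}\le\phi_t\le\theta_{j+1}.$$

So $Y_u$ is accepted. It contains at least $s_{i+1}\ge s_i/2$ active vertices, all counted by $n_t$.

The sets $Y_u$ are disjoint. Summing over $u\in W$, the round deactivates in expectation at least $|W|/(16(b+1))$ vertices counted by $n_t$. Also $n_{t+1}\le|W|$, because $c$ never decreases. Distinguishing whether $|W|\le n_t/2$ gives

$$\mathbb E[n_{t+1}]\le\Big(1-\frac1{32(b+1)}\Big)n_t.$$

Hence $n_I=0$ with high probability. ∎

From here on, $Z$ and $c$ denote their final values.

**Corollary 5.3.** *Every cluster meets $L^*$. With high probability, every $v\notin Z$ has a rank and satisfies*

$$q(v)\le c(v),\qquad a(v)\le\frac{2(1+\varepsilon)^2}{K+1}\,q(v).\tag{4}$$

*Proof.* A cluster $Y$ has $\mu(Y)>\delta(Y)$, so it meets every $1$-feasible set.

Since $c(v)\le\mathrm{val}(\{v\})\le\theta_J$, no vertex remains active. A vertex ranked in phase $j$ had $c(v)>\theta_{j-1}$ when that phase began. This follows from Lemma 5.2 for $j>1$, and from $c(v)\ge\mu(v)$ for $j=1$.

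Such a vertex also lies in a set $Y$ with $\mu(Y)\le\delta(Y)$ and $\mathrm{val}(Y)\le(1+\varepsilon)^2q(v)$. Lemma 3.3 and $K>1$ give

$$a(v)\le\mu(Y)+\delta(Y)\le\frac2{K+1}\mathrm{val}(Y).\qquad∎$$

## 6 Solving Sink Selection by Random Deletion

Condition on the conclusion of Corollary 5.3. Let $D_j:=\{v\notin Z:q(v)\le\theta_j\}$, so that $D_{-1}=\emptyset$ and $D_{J-1}=V\setminus Z$. Put $r:=\lceil1/\varepsilon\rceil$. Let $G_\kappa$ be $G$ with weights multiplied by $\kappa$, together with a vertex $s$ joined to each $v$ with weight $\mu(v)$.

> **Algorithm 2: Delete**
>
> Start with $T=\emptyset$ and $\kappa=K$. In each stage $j=0,\dots,J-1$, add $D_j\setminus D_{j-1}$ to $T$. Then repeat the following for $\Theta(\varepsilon^{-2}\log n)$ rounds.
>
> 1. Put each vertex of $T$ in $R$ independently with probability $1/r$.
> 2. Compute an $\alpha$-fair cut in $G_\kappa$ between $\{s\}$ and $(V\setminus D_j)\cup(T\setminus R)$. Let $P\subseteq V$ be the vertices on the side of $s$.
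> 3. Delete $R\setminus P$ from $T$, and multiply $\kappa$ by $\alpha$.
>
> Return the set $L$ consisting of $T$ and the cluster centers.

There are $O(\varepsilon^{-3}\log^2n)$ rounds. Our choice of $\alpha$ ensures $(\alpha-1)r\le\varepsilon$, and $\alpha\kappa\le(1+\varepsilon)K$ throughout.

We first check that simultaneous deletions are safe.

**Lemma 6.1.** *Before and after every round of stage $j$,*

$$\mu(C)\le\kappa\,\delta(C)\qquad\text{for all }C\subseteq D_j\setminus T.\tag{5}$$

*The returned set $L$ is $(1+\varepsilon)K$-feasible.*

*Proof.* Initially $D_0\setminus T$ is empty, and starting a new stage does not change $D_j\setminus T$.

Consider a round, and let $C\subseteq D_j$ avoid the new set $T$. All old labels in $P$ are kept, so $C\cap P$ avoids the old set $T$. With the old value of $\kappa$, inequalities (5) and (1) give

$$\mu(C\cap P)\le\kappa\,w(C\cap P,V\setminus C)+\kappa\,w(C\setminus P,P),$$

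$$\mu(C\setminus P)+\kappa\,w(C\setminus P,P)\le\alpha\kappa\,w(C\setminus P,V\setminus C).$$

Their sum yields $\mu(C)\le\alpha\kappa\,\delta(C)$, which is the new invariant.

Now let $C\subseteq V\setminus L$. Apply (5) to $C\setminus Z$. For each cluster $Y$, apply (3) to $C\cap Y$ and multiply by $\kappa/K\ge1$. We obtain

$$\mu(C\setminus Z)\le\kappa\,w(C\setminus Z,V\setminus C)+\kappa\,w(C\setminus Z,C\cap Z),$$

$$\mu(C\cap Y)+\kappa\,w(C\cap Y,C\setminus Z)\le\alpha\kappa\,w(C\cap Y,V\setminus C).$$

Summing all these inequalities gives $\mu(C)\le\alpha\kappa\,\delta(C)$. ∎

To measure progress, we compare the cuts produced by $r$ disjoint samples. These cuts can overlap heavily. The next lemma lets us cancel all but two layers of the overlap.

**Lemma 6.2.** *For sets $P_1,\dots,P_r\subseteq V$, let $N_\ell$ be the set of vertices lying in at least $\ell$ of them. Let $\Pi_i:=P_i\setminus N_2$. Then*

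$$\sum_i\delta(P_i)\ge\sum_{\ell\ge1}\delta(N_\ell),\qquad \sum_i\delta(P_i)\ge\sum_i\delta(\Pi_i)+\sum_{\ell\ge3}\delta(N_\ell).$$

*Proof.* Take an edge whose endpoints lie in $x$ and $y$ of the sets, where $x\le y$. It is counted at least $y-x$ times on the left. It is counted exactly $y-x$ times in $\sum_{\ell\ge1}\delta(N_\ell)$, which proves the first inequality.

For the second, if $y\le1$, both sides count the edge equally often. If $y\ge2$, the right side counts it $y-2$ times for $x=0$, $y-1$ times for $x=1$, and $y-x$ times for $x\ge2$. Each count is at most $y-x$. ∎

Define

$$B_j:=\frac{(2+\varepsilon)K}{K-1-\varepsilon}\,a(D_j).$$

**Lemma 6.3.** *Given the state before a round of stage $j$,*

$$\mathbb E[q(R\setminus P)]\ge\frac{(1-\varepsilon)q(T)-B_j}{r}.$$

*Proof.* Assign the vertices of $T$ independently and uniformly to groups $R_1,\dots,R_r$. Each group is distributed as $R$. Let $P_i$ be the set that the round would compute for the sample $R_i$, and use the notation of Lemma 6.2.

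We have $P_i\subseteq D_j$ and $P_i\cap T\subseteq R_i$. Consequently $\Pi_i\cap T=R_i\cap P_i$, and $N_2\subseteq D_j\setminus T$. Invariant (5) gives

$$\mu(N_\ell)\le\kappa\,\delta(N_\ell)\qquad\text{for }\ell\ge2.\tag{6}$$

*Bounding the private parts.* Inequality (1) with $C=P_i$ reads $\kappa\delta(P_i)\le\alpha\mu(P_i)$. Also $\sum_i\mu(P_i)=\sum_\ell\mu(N_\ell)\le r\mu(N_1)$. Therefore

$$\kappa\sum_i\delta(P_i)\le\sum_{\ell\ge1}\mu(N_\ell)+\varepsilon\mu(N_1).$$

Combine this with each inequality of Lemma 6.2, and cancel terms using (6). The results are

$$\kappa\,\delta(N_1)\le(1+\varepsilon)\mu(N_1),\qquad \kappa\sum_i\delta(\Pi_i)\le(1+\varepsilon)\mu(N_1)+\mu(N_2).$$

Since $\kappa\ge K$, the first of these and Lemma 3.3 imply

$$a(D_j)\ge\mu(N_1)-\delta(N_1)\ge\frac{K-1-\varepsilon}{K}\,\mu(N_1).$$

Add $\sum_i\mu(\Pi_i)=\mu(N_1)-\mu(N_2)$ to the second. This yields

$$\sum_i\mathrm{val}(\Pi_i)\le(2+\varepsilon)\mu(N_1)\le B_j.\tag{7}$$

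*Bounding the retained labels.* Before choosing the groups, fix a packing from Theorem 2.2 in $H_Z$ with terminals $T\cup\{s\}$. The paths ending at $t\in T$ have total value at least $c(t)\ge q(t)$. Let $\xi_t$ be the fraction of this value whose other endpoint lies in the group of $t$. Then $\mathbb E[\xi_t]\le1/r\le\varepsilon$.

Every path from $R_i\cap P_i$ to a terminal outside $R_i$ leaves $\Pi_i$. Hence

$$\mathrm{val}(\Pi_i)\ge\sum_{t\in R_i\cap P_i}(1-\xi_t)\,q(t).$$

By (7), $\sum_iq(R_i\cap P_i)\le B_j+\sum_{t\in T}\xi_tq(t)$. Subtract both sides from $q(T)$ and take expectations to get

$$r\,\mathbb E[q(R\setminus P)]\ge(1-\varepsilon)q(T)-B_j.\qquad∎$$

Neither $B_j$ nor the path packing is computed by the algorithm.

**Corollary 6.4.** *With high probability, the final set $T$ satisfies $q(T\cap D_j)\le B_j/(1-2\varepsilon)$ for every $j$.*

*Proof.* During stage $j$, set $\Phi:=q(T)$ if $(1-2\varepsilon)q(T)>B_j$, and $\Phi:=0$ otherwise. Once $\Phi$ is zero, it stays zero. By Lemma 6.3, each round multiplies $\mathbb E[\Phi]$ by at most $1-\varepsilon/r$.

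Initially $\Phi\le n\theta_J$, and a nonzero value is at least $\theta_0$. The ratio of these bounds is polynomial in $n$. By Markov's inequality, $\Phi=0$ at the end of the stage with high probability. Later stages add no vertex of $D_j$ to $T$. ∎

*Proof of Proposition 3.2.* Feasibility is Lemma 6.1. For the size, put

$$\Lambda:=\frac{(2+\varepsilon)K}{(1-2\varepsilon)(K-1-\varepsilon)}.$$

Every set $\{v\notin Z:q(v)\le\theta\}$ is one of the $D_j$. Using $1/q=\int_q^\infty\theta^{-2}\,d\theta$, Corollary 6.4 and (4), we get

$$\begin{aligned}
|T|&=\int_0^\infty q(\{t\in T:q(t)\le\theta\})\,\frac{d\theta}{\theta^2}\\
&\le\Lambda\int_0^\infty a(\{v\notin Z:q(v)\le\theta\})\,\frac{d\theta}{\theta^2}\\
&=\Lambda\sum_{v\in L^*\setminus Z}\frac{a(v)}{q(v)}\;\le\;\rho_\varepsilon\,|L^*\setminus Z|.
\end{aligned}$$

The clusters are disjoint and each meets $L^*$, so there are at most $|L^*\cap Z|$ centers. Thus $|L|\le\max\{1,\rho_\varepsilon\}\,|L^*|$.

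For fixed $\varepsilon$, the two algorithms compute $O(\log^4n)$ fair cuts. In each call, all free vertices are adjacent to $s\in A\cup B$, so Lemma 4.2 applies. The remaining operations are sampling, sorting and summing over vertices and edges. The total work is $\tilde O(m+n)$, and the depth is polylogarithmic. ∎

## 7 Ruling Out Factors Below 9/5

*Proof of Theorem 1.3.* Vertex cover is NP-hard on graphs $G_0$ of maximum degree three (Garey et al., 1976). We may assume that $G_0$ has no isolated vertices. Fix large integers $p$ and $N$.

Obtain $G_1$ by replacing each edge of $G_0$ with a path of $2p+1$ edges. Subdividing an edge twice raises the vertex cover number by exactly one. So vertex cover remains NP-hard on the graphs $G_1$.

Give the edges of each path the weights $\omega_i:=2^i+2^{2p-i}$ for $0\le i\le2p$. Let $d(v)$ denote weighted degree. Let $A(e)$ be the total weight of the other edges that share an endpoint with $e$. We have $\omega_{i-1}+\omega_{i+1}=\frac52\omega_i$ and $2\omega_0+\omega_1=\frac52\omega_0+\frac32$. Therefore

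$$A(e)\le\big(\tfrac52+\xi\big)\,\omega(e)\quad\text{for every }e,\qquad\text{where }\xi:=\frac{3}{2\omega_0}.$$

Now build a simple unweighted graph $G$. Replace each vertex $v$ of $G_1$ by a star on $Nd(v)$ vertices. Replace each edge $e$ by $\omega(e)$ paths of length two between the corresponding star centers.

Suppose $G_1$ has a vertex cover of size at most $k$. Label the corresponding centers, and route one unit from every vertex as follows. Leaves send to their center. An unlabeled center sends $N$ units along each incident path, whose other end is labeled. Each midpoint sends its own unit to a labeled neighbor. No edge carries more than $N+1$ units, so

$$\mathrm{OPT}_k\ge\frac1{N+1}.$$

Suppose there is no such cover, and take any set of at most $k$ labels. Map a label in the star of $v$ to $v$, and map a labeled midpoint to either endpoint of its edge. The image misses some edge $e=uv$ of $G_1$. The stars of $u$ and $v$, together with the midpoints of $e$, then form an unlabeled set. Its boundary is $A(e)$, and its size is at least $N(A(e)+2\omega(e))$. Thus

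$$\mathrm{OPT}_k\le\frac1N\cdot\frac{5/2+\xi}{9/2+\xi}.$$

The ratio of the two bounds tends to $9/5$ as $p$ and $N$ grow. ∎

## 8 Conclusion

For polynomially bounded integer weights and importances, graph label selection has a constant-factor approximation in near-linear work and polylogarithmic depth, with no extra labels.

We have not determined the best possible factor: our bounds are $9/5$ and $2+\sqrt5$. The logarithmic factors in the running time are large, and we have not implemented the algorithm.

## A Solving Weighted Trees Exactly in Near-Linear Time

John et al. (2026, Sections 3–5 and Appendices A–B) reduce the threshold problem on a weighted tree to the following recurrence on a binary tree of linear size. The entry $\mathrm{DP}[v][i]$ is the largest flow that can be injected at $v$ when at most $i$ leaves below $v$ are labeled.

- A leaf $v$ has entry $-\mu(v)$ for $i=0$ and entry $\infty$ for $i\ge1$.
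- Passing an edge of weight $w$ caps entries at $w$ and turns entries below $-w$ into $-\infty$.
- Two children are combined by $(\max,+)$ convolution.

A budget is sufficient exactly when its root entry is nonnegative. We replace $+\infty$, in both weights and entries, by a number larger than $\mu(V)$. This does not affect feasibility.

**Theorem A.1.** *On trees with integer weights and importances in $[1,\mathrm{poly}(n)]$, GLS can be solved exactly in deterministic $\tilde O(n)$ time.*

*Proof.* We show that every table is nondecreasing and concave from its first finite entry onward. Store it as a set $F$ of forced leaves, the first finite value $x$, and a search tree of positive increments, each tagged by a leaf. Ties are broken by tag. The invariant is that $F$, together with the tags of the $i$ largest increments, attains the entry at index $|F|+i$.

A leaf has one increment. To convolve two such concave tables, unite their forced sets, add their first values, and merge their increments.

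To pass an edge of weight $w$, proceed in two steps.

1. While $x<-w$, remove the largest increment, add it to $x$, and put its tag in $F$. This stops because the largest entry of a table is nonnegative.
2. Remove or shrink the smallest increments until $x$ plus their sum is at most $w$. If none remain, cap $x$ itself.

Both steps preserve concavity and the invariant. At the root, apply the first step with the condition $x<0$. Then $F$ is a smallest feasible set.

Each increment is removed at most once, and each edge shrinks at most one increment. Always merge from the subtree with fewer leaves, so that each increment moves $O(\log n)$ times. One threshold therefore costs $O(n\log^2n)$ time. Distinct finite values of $\Psi$ differ by at least $1/f(V)^2$, so binary search finds an optimal set after $O(\log n)$ thresholds. ∎
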